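\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bc{\mathbf{c}}
\def\be{\mathbf{e}} \def\bff{\mathbf{f}} \def\bg{\mathbf{g}}
\def\bmm{\mathbf{m}} \def\bq{\mathbf{q}} \def\br{\mathbf{r}}
\def\bs{\mathbf{s}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}}
\def\bB{\mathbf{B}} \def\bI{\mathbf{I}} \def\bK{\mathbf{K}}
\def\bP{\mathbf{P}} \def\bT{\mathbf{T}}
\def\bSigma{\boldsymbol{\Sigma}} \def\bGamma{\boldsymbol{\Gamma}}
\def\btheta{\boldsymbol{\theta}} \def\bnu{\boldsymbol{\nu}}
\def\beps{\boldsymbol{\epsilon}}
\def\tz{\widetilde{z}} \def\ty{\widetilde{y}}

\begin{document}

\title{A Short Proof of a Capacity Lower Bound for Filter-and-Forward Relaying with Channel Output Feedback}
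\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback from the destination to the source can raise the rate supported by a filter-and-forward relay. Agrawal, Love, and Balakrishnan bounded the feedback capacity of this Gaussian channel from below in terms of an algebraic Riccati equation. Their proof invokes Kim's characterization of the point-to-point feedback capacity. In this work, we give a short and self-contained proof, based on one covariance induction and one determinant inequality. As in the original, the noises start from zero initial conditions, the effective noise has a stable ARMA model, and the stationary input obeys the source and relay power limits. The model may hold exactly, or in steady state with a minimum-phase numerator. The proof works for every positive semidefinite Riccati solution and does not need the eigenvalue condition of the original statement. It also yields an explicit code with doubly exponential error decay.
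\end{abstract}

\section{Introduction}\label{sec:intro}
Linear processing is remarkably effective on Gaussian channels with noiseless feedback. Schalkwijk and Kailath~(SK) used it to reach capacity under white noise~\cite{ScKa66}, and Butman carried their method over to colored noise~\cite{Bu69}. Cover and Pombra expressed the block feedback capacity as a maximal ratio of determinants~\cite{CoPo89}. For autoregressive moving average~(ARMA) noise, Yang, Kav\v{c}i\'c, and Tatikonda~\cite{YaKa07} and Kim~\cite{Ki10} arrived at an input proportional to the receiver's error in predicting the noise state. The rate and power of this input are given by a Riccati equation.

The relay channel with feedback from the destination to the source was studied by Bross and Wigger~\cite{BrWi09}. Agrawal, Love, and Balakrishnan~\cite{AgLo13} observed that a relay applying a finite impulse response filter turns the network into a point-to-point link with colored noise. Their main result~\cite[Theorem~1]{AgLo13} is that the Riccati rate of this link, optimized under the source and relay power limits, is a lower bound on the feedback capacity.

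The proof in \cite{AgLo13} relies on three results of \cite{Ki10}: a variational formula for the capacity, the removal of the feedback-independent part of the input, and the structure of the optimal filter. Derpich and {\O}stergaard found a gap in the second~\cite{DeOs24}, which Fay and Sabag have closed for rational spectra~\cite{FaSa26}. That gap concerns optimality. A lower bound needs only achievability, for which several point-to-point arguments are known. Elia~\cite{El04} and Liu and Elia~\cite{LiEl05} identify the rate through the unstable modes of the encoder and Bode's integral. Sabag, Kostina, and Hassibi~\cite{SaKo21} use the convergence of a Riccati recursion. Su and Han~\cite{SuHa26} prove the convergence of a normalized precision matrix by means of Toeplitz operators. The argument closest to ours is that of \cite[Proposition~1]{FaSa26}. It steers the message into the prediction error during a preliminary phase and then runs a fixed-gain filter. Its analysis restricts the dynamics to the range of the Riccati solution, passes to a Jordan form, and locates the open-loop and closed-loop eigenvalues. These point-to-point arguments do not address a relay power constraint.

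In this work, we prove the bound of \cite{AgLo13} by evaluating one input at a fixed blocklength. The message is the initial prediction error, and its covariance is $\delta$ times the Riccati solution. For $\delta=1$ and white driving noise, the filter is in steady state from the first channel use, so the determinant ratio is known exactly. The message has a fixed dimension $d$, and so a smaller $\delta$ costs at most a factor $\delta^d$. This lets us make the message energy negligible at no cost in rate. We need no convergence theorem, no Toeplitz asymptotics, and no information about the eigenvalues of the feedback loop.

Several ingredients are borrowed. The input law comes from \cite{YaKa07,Ki10}, and our recursion is the one used in \cite{FaSa26}. Encoding a message as an initial state is the form of SK coding found in \cite{El04,LiEl05}. Determinant expressions for the information carried by such a message appear in \cite[Proposition~1]{LiEl05} and \cite{SuHa26}, and a related volume calculation appears in \cite{SaKo21}. Lemma~\ref{lem:white} is the textbook whiteness of Kalman innovations~\cite{KaSa00}, which we prove for completeness. Our contribution is the initialization in \eqref{eq:scheme}, together with the comparison \eqref{eq:key} that replaces the asymptotic analysis.

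Section~\ref{sec:model} sets up the channel. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:special}, which the proof does not use, treats a one-tap relay, an explicit code, and other initial conditions. Section~\ref{sec:conc} closes the paper.

\subsection*{Notation:}
For a scalar signal $x[k]$, we write $\bx=[x[1],\ldots,x[N]]^T$ and denote its covariance by $\bK_x$. The symbol $\preceq$ is the positive semidefinite order, and logarithms are natural. All signals vanish for $k\le0$. A rational function of the delay $D$ with no pole at $0$ acts as a causal filter through its power series. The filter is stable if it has no pole in $|D|\le1$.

\textit{Definition 1:} An ARMA model of order $d$ is a pair of real polynomials
\[
F(D)=\sum_{j=0}^{d}\alpha_jD^j,\qquad G(D)=1+\sum_{j=1}^{d}\beta_jD^j,
\]
with $\alpha_0\ne0$. The model is stable if $G$ has no zero in $|D|\le1$.

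\textit{Definition 2:} The state space form of the relation $G(D)\tz=F(D)\epsilon$ is
\begin{subequations}\label{eq:ss}
\begin{align}
\bb[k+1]&=\bP\bb[k]+\bq\epsilon[k],\qquad \bb[1]=\mathbf{0},\\
\tz[k]&=\alpha_0\left(\br^T\bb[k]+\epsilon[k]\right).
\end{align}
\end{subequations}
Here $\bb[k]$ lists the previous $d$ values of $G(D)^{-1}\epsilon$. The companion matrix $\bP$ has first row $[-\beta_1,\ldots,-\beta_d]$ and ones on its subdiagonal, $\bq=[1,0,\ldots,0]^T$, and $r_j=\alpha_j/\alpha_0-\beta_j$. Since $\det(\bI-D\bP)=G(D)$, the powers of $\bP$ are bounded when the model is stable.

\section{Mathematical Formulation}\label{sec:model}

\subsection{Three-Terminal Relay}
The relay uses a filter $H(D)=\sum_{\ell=1}^{L}h[\ell]D^\ell$ with $L\ge1$. When the source sends $x$, the relay sends $v$ and the destination receives $y$, where
\[
v=H(D)(x+w),\qquad y=x+v+z.
\]
The source learns $y[k]$ without error before time $k+1$. The power limits are $\rho>0$ at the source and $\gamma\rho>0$ at the relay.

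The noises are independent ARMA processes with zero initial conditions, as in \cite[Proposition~2]{AgLo13}. That is,
\[
w=W(D)\epsilon^{(w)},\qquad z=Z(D)\epsilon^{(z)},
\]
where $W$ and $Z$ are rational and the driving samples at times $k\ge1$ are independent $\mathcal{N}(0,1)$ variables. We take $Z(0)\ne0$, so that $\bK_z$ is nonsingular.

\subsection{Problem Reformulation}
Following \cite{AgLo13}, the destination forms $\ty=(1+H)^{-1}y=x+\tz$. The effective noise is $\tz=\Phi_w\epsilon^{(w)}+\Phi_z\epsilon^{(z)}$, with
\[
\Phi_w=\frac{HW}{1+H},\qquad \Phi_z=\frac{Z}{1+H}.
\]
Given a model $(F,G)$, we \emph{define} $\epsilon=(G/F)\tz$. Then \eqref{eq:ss} holds identically, $\bK_\epsilon$ is nonsingular, and the source can compute $\epsilon[k]$ before time $k+1$.

The hypothesis of \cite{AgLo13} that $\tz$ is an ARMA process can be understood exactly, or up to the edge effects discussed in \cite[Remark~1]{AgLo13}. We allow both.

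\textit{Definition 3:} The noise $\tz$ \emph{has the model} $(F,G)$ if at least one of the following holds.
\begin{itemize}
\item[(a)] \emph{Exact model.} The sequence $\epsilon$ is white with unit variance.
\item[(b)] \emph{Steady-state model.} The filters $\Phi_w$ and $\Phi_z$ are stable, $|\Phi_w|^2+|\Phi_z|^2=|F/G|^2$ on $|D|=1$, and $F$ has no zero in $|D|<1$.
\end{itemize}
The last condition in (b) selects the minimum-phase spectral factor, as in \cite{Ki10}. It is left implicit in \cite{AgLo13}, and Remark~\ref{rem:phase} shows that the bound is false without it. Zeros of $F$ on the unit circle are permitted.

\begin{proposition}\label{prop:noise}
If $\tz$ has the model $(F,G)$, then $\bK_\epsilon\preceq\bI$ for every $N$.
\end{proposition}
\begin{proof}
Only case (b) needs an argument. The rational filters $\Phi_wG/F$ and $\Phi_zG/F$ that produce $\epsilon$ have no poles in $|D|<1$. Their squared moduli sum to one on $|D|=1$, so they have no poles there either. If the driving noises were extended to all $k\le0$, the output would therefore be white with unit variance. This extension adds an independent term to $\epsilon$, which can only increase the covariance.
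\end{proof}

\section{Noiseless Feedback for a Three-Terminal Relay}\label{sec:main}

\subsection{Block Feedback Capacity}
The $(N,L)$-block feedback capacity of \cite[eq.~(24)]{AgLo13} is
\begin{equation}\label{eq:cap}
C_{\mathrm{FB},N,L}=\sup\frac{1}{2(N+L)}\log\frac{\det\bK_{\ty}}{\det\bK_{\tz}}.
\end{equation}
The supremum runs over the taps and over inputs $\bx=\bmm+\bB\widetilde{\bz}$, with $\bB$ strictly lower triangular and $\bmm$ a zero-mean Gaussian vector independent of the noises, subject to
\begin{equation}\label{eq:power}
E\lVert\bx\rVert^2\le(N+L)\rho,\qquad E\lVert\bv\rVert^2\le(N+L)\gamma\rho.
\end{equation}
The feedback capacity $C_{\mathrm{FB},L}$ is the limit of \eqref{eq:cap} as $N\to\infty$, whenever that limit exists.

\subsection{A Linear Input}
Fix the taps, a model for $\tz$, and a vector $\bs\in\mathbb{R}^d$, and put $\bc=\bs+\br$. Let $\bSigma\succeq\mathbf{0}$ solve the Riccati equation
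\begin{equation}\label{eq:dare}
\bSigma=\bP\bSigma\bP^T+\bq\bq^T-\frac{(\bP\bSigma\bc+\bq)(\bP\bSigma\bc+\bq)^T}{1+\bc^T\bSigma\bc},
\end{equation}
and set
\[
\sigma=\sqrt{1+\bc^T\bSigma\bc},\qquad \bg=(\bP\bSigma\bc+\bq)/\sigma^2.
\]
To send a message $\btheta\in\mathbb{R}^d$, the source starts from $\be[1]=\bSigma^{1/2}\btheta$ and computes
\begin{subequations}\label{eq:scheme}
\begin{align}
x[k]&=\alpha_0\bs^T\be[k]+\alpha_0\br^T\bP^{k-1}\be[1],\label{eq:x}\\
\nu[k]&=\bc^T\be[k]+\epsilon[k],\label{eq:nu}\\
\be[k+1]&=\bP\be[k]+\bq\epsilon[k]-\bg\nu[k].\label{eq:e}
\end{align}
\end{subequations}
The second term in \eqref{eq:x} makes the noise appear to the destination as if it had started from the state $\be[1]$. Indeed, let $\widehat{\bb}[k]=\bb[k]+\bP^{k-1}\be[1]-\be[k]$. Then \eqref{eq:ss} and \eqref{eq:scheme} give
\begin{subequations}\label{eq:out}
\begin{align}
\widehat{\bb}[k+1]&=\bP\widehat{\bb}[k]+\bg\nu[k],\qquad\widehat{\bb}[1]=\mathbf{0},\\
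\ty[k]&=\alpha_0\big(\br^T\widehat{\bb}[k]+\nu[k]\big).
\end{align}
\end{subequations}

Let $x_0$ denote the input when $\btheta=\mathbf{0}$. It equals $\alpha_0\bs^T(\bb-\widehat{\bb})$, where by \eqref{eq:out} $\widehat{\bb}$ is the steady-state Kalman predictor driven by $\ty$. Thus $x_0$ follows the time-invariant input law that \cite{AgLo13,Ki10} associate with $\bs$, and the relay constraint in \cite[Theorem~1]{AgLo13} is a constraint on $v_0=H(D)(x_0+w)$. This signal is a causal time-invariant filtering of two white noises that start at time $1$. Its variance is a partial sum of squared impulse response coefficients, and hence
\begin{equation}\label{eq:relay}
E\left[v_0^2[k]\right]\ \le\ \rho_{\mathrm{R}}:=\lim_{j\to\infty}E\left[v_0^2[j]\right].
\end{equation}
In particular, $x_0$ meets the relay constraint in \eqref{eq:power} for all large $N$ exactly when $\rho_{\mathrm{R}}\le\gamma\rho$.

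\subsection{The Lower Bound}
The recursion \eqref{eq:scheme} is a fixed linear map of $(\btheta,\beps)$. We first evaluate it on standard Gaussian arguments.

\begin{lemma}\label{lem:white}
Suppose that \eqref{eq:scheme} is driven by $(\btheta,\beps)\sim\mathcal{N}(\mathbf{0},\bI)$. Then every $\be[k]$ has covariance $\bSigma$, and $\bK_\nu=\sigma^2\bI$.
\end{lemma}
\begin{proof}
Assume that $\be[k]$ has covariance $\bSigma$ and is uncorrelated with $\nu[1],\ldots,\nu[k-1]$, as is true for $k=1$. The sample $\epsilon[k]$ is independent of all these variables. Hence $\nu[k]$ has variance $\sigma^2$, and both $\nu[k]$ and $\be[k+1]$ are uncorrelated with $\nu[1],\ldots,\nu[k-1]$. The vector $\ba=\bP\be[k]+\bq\epsilon[k]$ satisfies $E[\ba\nu[k]]=\bP\bSigma\bc+\bq=\sigma^2\bg$. Therefore $\be[k+1]=\ba-\bg\nu[k]$ is also uncorrelated with $\nu[k]$. Its covariance is $\bP\bSigma\bP^T+\bq\bq^T-\sigma^2\bg\bg^T$, which equals $\bSigma$ by \eqref{eq:dare}.
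\end{proof}

\begin{theorem}\label{thm:main}
For the channel of Section~\ref{sec:model}, choose taps for which $\tz$ has a stable model of order $d$. Let $\bs\in\mathbb{R}^d$, and let $\bSigma\succeq\mathbf{0}$ be any solution of \eqref{eq:dare}. Suppose that $\bs^T\bSigma\bs\le\rho/\alpha_0^2$ and $\rho_{\mathrm{R}}\le\gamma\rho$. Then, for all sufficiently large $N$,
\begin{equation}\label{eq:finite}
C_{\mathrm{FB},N,L}\ge\frac{N\log\sigma-d\log N}{N+L}.
\end{equation}
Consequently $\liminf_NC_{\mathrm{FB},N,L}$, and so $C_{\mathrm{FB},L}$ whenever it is defined, is at least
\[
R_{\mathrm{LB}}=\sup\frac12\log\left(1+(\bs+\br)^T\bSigma(\bs+\br)\right),
\]
where the supremum is over all such taps, $\bs$, and $\bSigma$.
\end{theorem}
\begin{proof}
Use \eqref{eq:scheme} with $\btheta\sim\mathcal{N}(\mathbf{0},\delta\bI_d)$ independent of the noises, where $\delta=N^{-2}$. By linearity $x=x_0+m$, where $x_0$ is a strictly causal linear function of $\tz$ and $m$ is linear in $\btheta$. The input thus has the form required in \eqref{eq:cap}.

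\textit{Rate.} The difference $\nu[k]-\epsilon[k]$ is linear in $\btheta$ and $\epsilon[1],\ldots,\epsilon[k-1]$. We can therefore write
\begin{equation}\label{eq:gamma}
\bnu=\bT(\beps+\bGamma\btheta)
\end{equation}
for a deterministic $N\times d$ matrix $\bGamma$ and a lower triangular $\bT$ with unit diagonal. Lemma~\ref{lem:white} says that $\bT(\bI+\bGamma\bGamma^T)\bT^T=\sigma^2\bI$. The identity $\det(\bI+\mathbf{X}\mathbf{Y})=\det(\bI+\mathbf{Y}\mathbf{X})$ then gives
\begin{equation}\label{eq:det}
\det(\bI_d+\bGamma^T\bGamma)=\sigma^{2N}.
\end{equation}
By \eqref{eq:ss} and \eqref{eq:out}, the maps $\beps\mapsto\widetilde{\bz}$ and $\bnu\mapsto\widetilde{\by}$ are both lower triangular with all diagonal entries $\alpha_0$. On the actual channel we have $\bK_\epsilon^{-1}\succeq\bI$ by Proposition~\ref{prop:noise}, and $\delta\le1$. Hence
\begin{align}
\frac{\det\bK_{\ty}}{\det\bK_{\tz}}
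&=\frac{\det(\bK_\epsilon+\delta\bGamma\bGamma^T)}{\det\bK_\epsilon}\nonumber\\
&=\det(\bI_d+\delta\bGamma^T\bK_\epsilon^{-1}\bGamma)\nonumber\\
&\ge\det(\delta\bI_d+\delta\bGamma^T\bGamma)=\delta^d\sigma^{2N}.\label{eq:key}
\end{align}

\textit{Power.} Write $\alpha_0\bs^T\be[k]=\ba_k^T\beps+\bff_k^T\btheta$ with deterministic coefficient vectors. Lemma~\ref{lem:white} gives
\begin{equation}\label{eq:coef}
\lVert\ba_k\rVert^2+\lVert\bff_k\rVert^2=\alpha_0^2\bs^T\bSigma\bs\le\rho.
\end{equation}
Since $\bK_\epsilon\preceq\bI$, the sample $x_0[k]=\ba_k^T\beps$ has variance at most $\rho$. Since the powers of $\bP$ are bounded, the sample
\[
m[k]=\big(\bff_k^T+\alpha_0\br^T\bP^{k-1}\bSigma^{1/2}\big)\btheta
\]
has variance $O(\delta)$ uniformly in $k$, and so does each sample of $H(D)m$. Both $x=x_0+m$ and $v=v_0+H(D)m$ are sums of two independent zero-mean terms. With \eqref{eq:relay}, this gives
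\[
E\lVert\bx\rVert^2\le N\rho+O(N\delta),\qquad E\lVert\bv\rVert^2\le N\gamma\rho+O(N\delta).
\]
As $N\delta\to0$ and $L\ge1$, the constraints \eqref{eq:power} hold for all large $N$. Inserting \eqref{eq:key} into \eqref{eq:cap} proves \eqref{eq:finite}.
\end{proof}

\begin{remark}
The zero matrix solves \eqref{eq:dare}, so the maximal solution is positive semidefinite. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{AgLo13}, including the cases of equality in either power constraint. The requirement there that $\bP-\bq(\bs+\br)^T$ have no eigenvalue on the unit circle is not needed.
\end{remark}

\begin{remark}\label{rem:phase}
For $d=1$, equation \eqref{eq:dare} reduces to
\begin{equation}\label{eq:scalar}
\Sigma(1+c^2\Sigma)=\Sigma(P-c)^2.
\end{equation}
Let $H=0$ and let $z$ be white with unit variance. For $0<a<1$, the pair $F=a+D$, $G=1+aD$ satisfies all of Definition~3(b) except the minimum-phase condition. The choice $s=0$ uses no power, yet $P-c=-1/a$, so the maximal solution gives $\log\sigma=\log(1/a)$. This is unbounded as $a\to0$. On the other hand, \eqref{eq:cap} is bounded: for any taps we have $\det\bK_{\tz}\ge1$ and $\det\bK_{\ty}=\det\bK_y\le(E\lVert\by\rVert^2/N)^N$. Thus the minimum-phase condition cannot be dropped from (b).
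\end{remark}

\section{Specialized Results}\label{sec:special}

\subsection{Amplify-and-Forward Relay}
Let $w$ and $z$ be white with variances $\sigma_w^2$ and $1$. Take a single tap $h$ with $|h|<1$ and $h^2(\rho+\sigma_w^2)\le\gamma\rho$. Definition~3(b) holds with $G=1+hD$ and $F=\alpha_0=\sqrt{1+h^2\sigma_w^2}$, so that $P=r=-h$. For $|s|>1$, equation \eqref{eq:scalar} has the solution $\Sigma=(s^2-1)/(s-h)^2$, for which $\sigma=|s|$. Let $\xi\in(0,1)$ solve
\[
\rho\,\xi^2(1+|h|\xi)^2=(1+h^2\sigma_w^2)(1-\xi^2),
\]
and take $s=\pm1/\xi$ with $sh\le0$. Then $\alpha_0^2s^2\Sigma=\rho$. Moreover, $x_0[k]$ is independent of $w[k]$, so $\rho_{\mathrm{R}}\le h^2(\rho+\sigma_w^2)\le\gamma\rho$. Theorem~\ref{thm:main} gives the rate $-\log\xi$. This is the rate of Bross and Wigger~\cite{BrWi09}, in the form stated in \cite[Corollary~2]{AgLo13}.

\subsection{An Explicit Code}
The same input carries a discrete message if $\btheta$ is drawn from a grid aligned with the principal axes, as in \cite{El04,LiEl05}.

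\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, every rate below $\log\sigma$ is achieved by codes that satisfy \eqref{eq:power} and whose error probability decays doubly exponentially in $N$.
\end{corollary}
\begin{proof}
Let $\bGamma^T\bGamma$ have orthonormal eigenvectors $\bu_i$ and eigenvalues $\lambda_i^2$, with $\lambda_i\ge0$. Fix $\eta>0$ and put $\Delta=e^{\eta N}$. Send $\btheta=\sum_it_i\bu_i$, where the $t_i$ are independent and $t_i$ is uniform on the integer multiples of $\Delta/\lambda_i$ in $[-1/N,1/N]$. If $\lambda_i=0$, take $t_i=0$. This message has mean zero and covariance at most $N^{-2}\bI_d$, so the power estimates above still apply. By \eqref{eq:det}, the number of messages is at least
\[
\prod_{i=1}^d\max\left(1,\frac{\lambda_i}{N\Delta}\right)\ge\prod_{i=1}^d\frac{\sqrt{1+\lambda_i^2}}{\sqrt2N\Delta}=\frac{\sigma^N}{(\sqrt2N\Delta)^d}.
\]
The asymptotic rate is thus at least $\log\sigma-d\eta$. The destination recovers $\beps+\bGamma\btheta$ from \eqref{eq:out} and \eqref{eq:gamma}. For $\lambda_i>0$, the component along the unit vector $\bGamma\bu_i/\lambda_i$ is $\lambda_it_i$ plus Gaussian noise of variance at most one. Rounding these components to multiples of $\Delta$ fails with probability at most $2d\exp(-\Delta^2/8)$.
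\end{proof}

\subsection{Other Initial Conditions}
With some additional assumptions, the bound extends beyond the zero initial conditions of \cite{AgLo13}. Suppose that zero-mean Gaussian transients of finite expected total energy, independent of the driving noises, are added to $w$ and $z$. Stationary stable ARMA noises are of this form. We continue to compute the model and $\rho_{\mathrm{R}}$ without the transients, and we let $\rho_0$ be the limiting relay power when the source is silent.

\begin{corollary}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume that $W$, $1/(1+H)$, and $1/F$ are stable and that $\min(\rho_{\mathrm{R}},\rho_0)<\gamma\rho$. Then $\liminf_NC_{\mathrm{FB},N,L}\ge\log\sigma$ in the presence of such transients.
\end{corollary}
\begin{proof}
The filter from $\epsilon$ to $x_0$ is rational, and its impulse response is square summable by \eqref{eq:coef}, so it is stable. The transients therefore add independent terms of finite expected energy to $\epsilon$, $x_0$, and $v_0$. In particular, $\bK_\epsilon\preceq\mu\bI$ for a constant $\mu\ge1$, and the last line of \eqref{eq:key} holds with $\delta/\mu$ in place of $\delta$.

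Run \eqref{eq:scheme} for $n=N-\lceil\sqrt N\rceil$ channel uses, and send zeros afterwards. The source energy is at most $n\rho+O(1)$, and the relay energy is at most $n\rho_{\mathrm{R}}+(N-n)\rho_0+O(1)$. Both satisfy \eqref{eq:power} for large $N$. Because $\det(\bI+\bB)=1$, the logarithm in \eqref{eq:cap} is twice the mutual information between $\btheta$ and $\widetilde{\by}$. It is thus no smaller than its value for the first $n$ outputs, which is at least $2n\log\sigma+d\log(\delta/\mu)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}
We have proved the lower bound of Agrawal, Love, and Balakrishnan directly from the definition of the block capacity. The Riccati equation enters once, as the statement that a covariance is preserved by one step of a recursion. The rate and the source power both follow from this invariance, and the message adds only a vanishing amount to the relay energy. The argument concerns achievability alone and makes no claim that the bound is tight.

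\end{document}
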